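# Approximating Win–Loss Games with Low Rank Matrices: Sharp Limits in Rank, Luck and Intransitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank methods for multi-agent evaluation assume that the payoff matrix of $n$ agents is close to a matrix of small rank $r$, and failures of this assumption have been attributed to intransitivity. We determine how well the assumption can hold in symmetric zero-sum games with payoffs in $[-1,1]$. Call the average variance of a win–loss match the *luck* of the game, and suppose that at most $\varphi n^2$ pairs contradict some ranking. When $r\le n/8$ and $r\ln(2+\varphi r)\le n$, the least possible sum of luck and mean squared rank-$r$ error is
$$\Theta\!\left(\frac{1}{r\ln(2+\varphi r)}\right).$$
This order is attained both by games without luck and by games of rank at most $r$. Thus a lack of luck always forces rank, while suitably placed cycles reduce the error by an unbounded factor. For $r=\lfloor\beta n\rfloor$ with fixed $\beta\in(0,1)$, we find the exact exponent: the smallest entrywise distance between a game without luck and a matrix of rank at most $r$ is $n^{-1/(2-2\beta)+o(1)}$. The lower bounds rest on the parity of Pfaffians. The matching games are built from algebraic integers and lines in a finite plane.

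## 1. Introduction

Evaluation methods such as α-rank (Omidshafiei et al., 2019) and Nash averaging (Balduzzi et al., 2018) start from a table of pairwise payoffs. Du et al. (2021) proposed to observe a few entries and recover the rest by low-rank matrix completion. Their guarantees require the table to have low rank, or to be entrywise close to such a matrix.

Which games meet this requirement? Six of the twelve benchmark games of Du et al. have full rank. The authors observe that games of skill tend to have higher rank, and suggest that non-transitive strategies are the main cause. A natural precise form of this suggestion is that, among games in which every match has a certain winner, the transitive game is the easiest to approximate. At rank two this is true, by Pick's inequality (Gregory et al., 1993).

In this paper, we determine the trade-off between rank, approximation error, luck and intransitivity for symmetric zero-sum games with payoffs in $[-1,1]$. There are three results.

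Firstly, an explicit inequality holds for every such game. It implies that luck plus mean squared rank-$r$ error is at least $(1-o(1))/(r\ln r)$, as $r\to\infty$ with $n/(r\ln r)\to\infty$.

Secondly, for all $r\le n/8$ and every level of intransitivity, we give lower and upper bounds that differ only in one absolute constant. For transitive games the best possible order is $1/r$. For unrestricted games with $2\le r\le n/8$ and $r\ln r\le n$, it is $1/(r\ln r)$. Hence the transitive game is not the easiest to approximate, even up to a constant factor.

Thirdly, when $r$ is a fixed fraction of $n$, we find the exact exponent of the least possible error for games without luck, in the operator, Frobenius and entrywise norms. For example, the median singular value of such a game can be as small as $n^{-1/2+o(1)}$, and no smaller. For the transitive game it tends to $1$.

These are extremal statements about the payoff matrix. They do not say that a typical intransitive game is easy to approximate, and they do not bound the error of a ranking.

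## 2. Related work

**Evaluation and matrix completion** Du et al. (2021) combine α-rank with the completion method of Keshavan et al. (2010). The sample complexity of completing incoherent matrices is now known up to constants (Hariri, 2026; Yan et al., 2026), and most rows and columns can be recovered under a rank bound alone (Kelner et al., 2023). Bykhovskaya et al. (2026) study skew-symmetric factor models with noise. In these works the low-rank structure is a hypothesis. We ask how far a game can satisfy it.

**Ranking and low rank** Stochastically transitive matrices admit good low-rank approximations (Chatterjee, 2015; Shah et al., 2017). For the triangular matrix, the rank needed for a small constant entrywise error lies between orders $\log^2 n$ and $\log^3 n$ (Alon et al., 2013). Another line of work assumes low rank after a link function, or asks only for the correct signs (Rajkumar & Agarwal, 2016; Balduzzi et al., 2018; Rajkumar et al., 2022). Our bounds concern the untransformed payoffs.

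**Spectra of tournaments** A skew-symmetric matrix of even order with off-diagonal entries $\pm1$ has odd determinant (McCarthy & Benjamin, 1996). Parity also underlies the uniqueness of equilibrium in tournament games (Laffond et al., 1993). Comparing coefficients of characteristic polynomials is standard in the study of graph energy; see Ito (2017) for the energy of tournaments. Our lower bounds start from these known ideas. Matrices with small integer entries and a tiny least singular value were studied by Graham & Sloane (1984) and Alon & Vũ (1997). Here most singular values must be small at once, under skew-symmetry. We know of no earlier result that determines the optimal error over tournaments at growing rank.

## 3. Methodology

### 3.1. Preliminaries

**Games and luck** A *game* is a skew-symmetric matrix $M\in[-1,1]^{n\times n}$. Agent $i$ beats agent $j\ne i$ with probability $(1+M_{ij})/2$. The game is *decisive* if all its off-diagonal entries are $\pm1$. Its *luck* is
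$$\lambda(M)=\frac1{n^2}\sum_{i\ne j}(1-M_{ij}^2).$$
Its *intransitivity* $\varphi(M)$ is the minimum, over relabelings of the agents, of $n^{-2}\,|\{(i,j):i>j,\ M_{ij}<0\}|$. We write $T$ for the transitive decisive game, $T_{ij}=\operatorname{sgn}(i-j)$, whose size will be clear from context.

**Approximation error** Let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $M$, and let $\|\cdot\|$ denote the operator norm. Define
$$\varepsilon_r(M)=\min_{\operatorname{rank}B\le r}\frac{\|M-B\|_F^2}{n^2}=\frac1{n^2}\sum_{k>r}\sigma_k^2,\qquad \tau_r(M)=\min_{\operatorname{rank}B\le r}\|M-B\|_{\max}.$$
The first is the best value of the recovery error reported by Du et al. The second is the quantity that their guarantee for approximately low-rank games requires to be small. The matrix $B$ need not be a game.

The *loss* at rank $r$ is
$$L_r(M)=\varepsilon_r(M)+\lambda(M)=1-\frac1n-\frac1{n^2}\sum_{k\le r}\sigma_k^2. \tag{1}$$
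If $S$ is the random result of one round robin, then $L_r(M)$ is the minimum of $n^{-2}\,\mathbb E\|S-B\|_F^2$ over fixed matrices $B$ of rank at most $r$. So it is the error of the best rank-$r$ forecast of match outcomes.

**Tier games** For $1\le j\le n$, divide the agents evenly into $j$ consecutive tiers. Let $T^{(j)}$ agree with $T$ between tiers and vanish within tiers. Each agent has fewer than $n/j$ tier-mates, so
$$\operatorname{rank}T^{(j)}\le j,\qquad \|T-T^{(j)}\|_F^2=n^2\lambda(T^{(j)})<n^2/j. \tag{2}$$

### 3.2. Constructions

An *odd block* is a skew-symmetric integer matrix whose off-diagonal entries are odd. Such a matrix can be very close to low rank if its entries are large. We plant many copies of it in a decisive game and cancel the large entries with a low-rank correction. The only side effect of the correction is to reverse some matches between different copies.

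**Construction 1: planting an odd block.**

*Input:* a $D\times D$ odd block $C$ with $\|C\|_{\max}\le H$, where $H\ge1$, and a prime $q\ge D(H+1)$.

*Output:* a decisive game $S$ with $Dq^2$ agents.

1. Identify $\mathbb F_q$ with $\{0,\dots,q-1\}$. An agent is a pair $(\ell,u)$, where $\ell$ is a line $y=mx+b$ in $\mathbb F_q^2$ and $u\in[D]$ is a *level*.
2. For $u\ne v$, write $\operatorname{sgn}(u-v)-C_{uv}=2w_{uv}c_{uv}$, with integers $c_{uv}=c_{vu}\ge0$ and signs $w_{uv}=-w_{vu}$.
3. Let $\ell'$ have slope $m'$ and intercept $b'$. The payoff of $(\ell,u)$ against $(\ell',v)$ is:

| Case | Payoff |
|---|---|
| $\ell=\ell'$ | $\operatorname{sgn}(u-v)$ |
| $m=m'$, $b\ne b'$ | $\operatorname{sgn}(b-b')$ |
| $m\ne m'$, $u=v$ | $\operatorname{sgn}(m-m')$ |
| $m\ne m'$, $u\ne v$, and the lines meet at $x<c_{uv}$ | $w_{uv}$ |
| $m\ne m'$, $u\ne v$, and the lines meet at $x\ge c_{uv}$ | $-w_{uv}$ |

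**Lemma 1** (Planting). *The output is a decisive game, and $\operatorname{rank}(S-I_{q^2}\otimes C)\le2q^2$.*

We use two families of blocks. The first uses the classical fact that powers of a Pisot number are close to integers (Salem, 1963). Planting it gives a low-rank game in which only agents on the same line have uncertain matches.

**Lemma 2** (Pisot games). *Let $a\ge5$ be odd, let $D\ge1$, and let $q\ge a^{2D}$ be prime. There is a game of rank at most $4q^2$ on the agents $(\ell,u)$ with the following payoffs. Agents on different lines have payoff $\pm1$. Agents at levels $u\ne v$ on the same line have payoff $\operatorname{sgn}(u-v)(1-\eta_{|u-v|})$, where $0<\eta_k\le(3/(a-1))^k$.*

The second family comes from Dirichlet's unit theorem.

**Lemma 3** (Unit blocks). *Fix even integers $2\le\rho<D$. For all sufficiently large $H$, there is a $D\times D$ odd block $C$ with $\|C\|_{\max}\le H$ and $\sigma_{\rho+1}(C)=O_D(H^{-\rho/(D-\rho)})$.*

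The three lemmas are proved in Appendix A.

## 4. Theoretical Analysis

We begin with a bound that has no unspecified constants. All results of this section are proved in Appendix B.

**Proposition 1** (Every game). *Let $M$ be a game with $n\ge2$ agents, let $1\le r\le n$, and let $\delta>0$. If $L_r(M)\le\delta$, then*
$$\left(1+\frac1{n\delta}\right)^{n-2}\le4\left(1+\frac1{r\delta^2}\right)^{r}. \tag{3}$$
*In particular, $L_r(M)\ge(1-o(1))/(r\ln r)$, uniformly over games, as $r\to\infty$ and $n/(r\ln r)\to\infty$.*

Tier games achieve loss of order $1/r$, so one might expect the logarithm to be an artifact of the proof. Our main result shows that it is necessary, and says how much intransitivity is needed to gain it.

**Theorem 1** (Rank, luck and intransitivity). *There are absolute constants $c_0,C_0>0$ with the following property. Let $1\le r\le n/8$ and $\varphi\in[0,1]$, and put*
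$$\Lambda=\frac rn\ln(2+\varphi r).$$

*(a) Every game with $\varphi(M)\le\varphi$ satisfies*
$$L_r(M)\ge\frac1{n(e^{C_0\Lambda}-1)}.$$

*(b) There are a game $B$ of rank at most $r$ and a decisive game $S$, both with intransitivity at most $\varphi$, such that*
$$\max\{\lambda(B),\,\varepsilon_r(S)\}\le\frac1{n(e^{c_0\Lambda}-1)}.$$

*(c) If $\varphi\ge1/r$, there is a decisive game $S'$ with intransitivity at most $\varphi$ and*
$$\sigma_{r+1}(S')^2\le\frac1{e^{c_0\Lambda}-1}.$$

*In particular, when $\Lambda\le1$, the minimum loss is $\Theta\big(1/(r\ln(2+\varphi r))\big)$. This holds whether the minimum is taken over all games, decisive games, or games of rank at most $r$, in each case with intransitivity at most $\varphi$.*

**Remark.** Intransitivity of order $1/r$ changes the optimum by at most a constant factor. For any fixed $\xi\in(0,1]$, intransitivity $r^{-1+\xi}$ already gains a factor of order $\ln r$. Part (c) is optimal up to the constant $c_0$, by (a) and the inequality $\sigma_{r+1}^2\ge n\varepsilon_r$. By (1), the theorem is also a higher-rank version of Pick's inequality: it describes how large $\sigma_1^2+\dots+\sigma_r^2$ can be for a bounded skew-symmetric matrix.

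When $r$ is proportional to $n$, the constants in Theorem 1 become exponents of $n$. With no restriction on intransitivity, we can identify these exponents.

**Theorem 2** (Proportional rank). *Fix $\beta\in(0,1)$ and let $r=\lfloor\beta n\rfloor$. As $n\to\infty$, with minima taken over decisive games on $n$ agents,*
$$\min_S\sigma_{r+1}(S)=n^{-\frac{\beta}{2(1-\beta)}+o(1)},$$
$$\min_S\sqrt{\varepsilon_r(S)}=n^{-\frac1{2(1-\beta)}+o(1)},\qquad \min_S\tau_r(S)=n^{-\frac1{2(1-\beta)}+o(1)}.$$

**Remark.** Every decisive game has rank at least $n-1$. Nevertheless, 99% of its singular values can be polynomially small in $n$.

The lower bound limits every completion method with a low-rank output, however many entries it observes. Its hypothesis can be checked from a few matches.

**Corollary 1** (Rank needed for completion). *Let $1/n\le\epsilon\le1/2$ and $r\ge1$.*

*(a) If $\lambda(M)\le\epsilon$ and a matrix of rank at most $r$ approximates $M$ with mean squared error at most $\epsilon$, then $r\ge c/(\epsilon\ln(1/\epsilon))$ for an absolute constant $c>0$.*

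*(b) Draw $K$ independent uniform pairs of distinct agents, and let each pair play two independent matches. If $\lambda(M)>\epsilon$, the probability that every pair has the same winner twice is at most $e^{-K\epsilon/2}$.*

## 5. Examples

**The transitive game** The nonzero singular values of $T$ are $\cot\frac{(2j-1)\pi}{2n}$ for $1\le j\le\lfloor n/2\rfloor$, each taken twice. For $n=1000$, the first 137 carry about 80% of their sum. This agrees with the figure reported by Du et al. for their Triangular game.

The same formula gives $\varepsilon_r(T)\sim4/(\pi^2r)$ when $r\to\infty$ and $n/r\to\infty$. It also gives $\sigma_{\lfloor\beta n\rfloor+1}(T)\to\cot(\pi\beta/2)$. Theorem 1 improves on the first value by an unbounded factor, and Theorem 2 improves on the second by a power of $n$.

**A thousand agents** Take $n=1000$, $r=30$ and $\delta=0.0035$. The logarithms of the two sides of (3) are about $250.8$ and $238.7$, so (3) fails. Every game of this size therefore has $L_{30}>0.0035$. If the game is decisive, every rank-30 matrix has root mean squared error above $0.059$.

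**Rank two** For $n=1000$, inequality (3) gives $L_2>0.1$. The exact minimum, by Pick's inequality, is about $0.19$. The disc game is highly intransitive and has rank two, which is possible only because its matches contain a constant amount of luck.

## 6. Discussions

A low-rank model of a symmetric win–loss game must accept approximation error or uncertain match outcomes. Theorem 1 quantifies this choice for $r\le n/8$. The obstruction is present even when there are no cycles, and well-placed cycles weaken it.

Our extremal games are designed for this purpose, and their constants are large. We do not claim that they resemble populations of trained agents, or that they beat the transitive game at benchmark sizes.

Two questions remain open. We have not determined the leading constant in the rate $1/(r\ln r)$; Proposition 1 shows only that it is at least one. We have also not determined the least rank needed for constant entrywise error, and the gap of Alon et al. (2013) for the transitive game remains.

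## References

Alon, N. and Vũ, V. H. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *Journal of Combinatorial Theory, Series A*, 79, 1997.

Alon, N., Lee, T., Shraibman, A., and Vempala, S. The approximate rank of a matrix and its algorithmic applications. In *STOC*, 2013.

Balduzzi, D., Tuyls, K., Perolat, J., and Graepel, T. Re-evaluating evaluation. In *NeurIPS*, 2018.

Bykhovskaya, A., Espana, T., and Fan, J. Skew-symmetric factor models. arXiv:2611.28301, 2026.

Chatterjee, S. Matrix estimation by universal singular value thresholding. *Annals of Statistics*, 43, 2015.

Du, Y., Yan, X., Chen, X., Wang, J., and Zhang, H. Estimating α-rank from a few entries with low rank matrix completion. In *ICML*, 2021.

Graham, R. L. and Sloane, N. J. A. Anti-Hadamard matrices. *Linear Algebra and its Applications*, 62, 1984.

Gregory, D. A., Kirkland, S. J., and Shader, B. L. Pick's inequality and tournaments. *Linear Algebra and its Applications*, 186, 1993.

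Hariri, E. Optimal matrix completion. arXiv:2611.40571, 2026.

Ito, K. The skew energy of tournaments. *Linear Algebra and its Applications*, 518, 2017.

Kelner, J. A., Li, J., Liu, A., Sidford, A., and Tian, K. Matrix completion in almost-verification time. arXiv:2308.03661, 2023.

Keshavan, R. H., Montanari, A., and Oh, S. Matrix completion from a few entries. *IEEE Transactions on Information Theory*, 56, 2010.

Laffond, G., Laslier, J.-F., and Le Breton, M. The bipartisan set of a tournament game. *Games and Economic Behavior*, 5, 1993.

Latała, R. Some estimates of norms of random matrices. *Proceedings of the American Mathematical Society*, 133, 2005.

McCarthy, C. A. and Benjamin, A. T. Determinants of the tournaments. *Mathematics Magazine*, 69, 1996.

Omidshafiei, S., Papadimitriou, C., Piliouras, G., et al. α-rank: Multi-agent evaluation by evolution. *Scientific Reports*, 9, 2019.

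Rajkumar, A. and Agarwal, S. When can we rank well from comparisons of $O(n\log n)$ non-actively chosen pairs? In *COLT*, 2016.

Rajkumar, A., Veerathu, V., and Mir, A. B. A theory of tournament representations. In *ICLR*, 2022.

Salem, R. *Algebraic Numbers and Fourier Analysis*. Heath, 1963.

Shah, N. B., Balakrishnan, S., Guntuboyina, A., and Wainwright, M. J. Stochastically transitive models for pairwise comparisons: Statistical and computational issues. *IEEE Transactions on Information Theory*, 63, 2017.

Yan, H., Cao, Y., Tong, Y., Zhang, Q., Lu, C., Hu, X., and Zhou, B. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894, 2026.

## Appendix A. Details of the constructions

### A.1. Proof of Lemma 1

Every rule in the table is skew-symmetric and gives $\pm1$ for distinct agents. So $S$ is decisive.

Define a matrix $G$ on the agents. It is zero when $u=v$, and otherwise
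$$G_{(\ell,u),(\ell',v)}=2w_{uv}\,\big|\{(x,y)\in\ell\cap\ell':x<c_{uv}\}\big|.$$
The count is $c_{uv}$ for equal lines, zero for distinct parallel lines, and zero or one otherwise.

For a point $p$, let $\chi_p\in\mathbb R^{q^2}$ indicate the lines through $p$. Each column of $G$ is a combination of vectors $\chi_p\otimes e_u$ in which the first coordinate of $p$ is below $\max c_{uv}\le(H+1)/2$. Hence $\operatorname{rank}G\le Dq(H+1)/2\le q^2/2$.

Checking the five cases gives $S-I_{q^2}\otimes C-G=R_1+R_2$, where:

- $R_1$ equals $\operatorname{sgn}(b-b')$ for equal slopes, and is zero otherwise. It depends only on the two lines, so its rank is at most $q^2$.
- $R_2$ is zero for equal slopes. For different slopes it equals $\operatorname{sgn}(m-m')$ if $u=v$, and $-w_{uv}$ if $u\ne v$. It depends only on $(m,u)$ and $(m',v)$, so its rank is at most $qD\le q^2/2$.

The three ranks sum to at most $2q^2$. ∎

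### A.2. Proof of Lemma 2

The polynomial $x^2-ax+2$ has a root $\theta\in(a-1,a)$, and its other root is $2/\theta$. Put $t_k=\theta^k+(2/\theta)^k$. Then
$$t_0=2,\qquad t_1=a,\qquad t_{k+1}=at_k-2t_{k-1}.$$
So $t_k$ is an odd integer for every $k\ge1$. Both roots are positive and sum to $a$, so $t_k\le a^k$ for $k\ge1$. Put
$$\eta_k=t_k-(\theta^k-\theta^{-k})=(2^k+1)\theta^{-k}.$$
Then $0<\eta_k\le(3/(a-1))^k<1$ for $k\ge1$.

Define $D\times D$ matrices with zero diagonal by
$$C_{uv}=\operatorname{sgn}(u-v)\,t_{|u-v|},\qquad E_{uv}=\operatorname{sgn}(u-v)\,\eta_{|u-v|}.$$
The matrix $C$ is an odd block. The matrix $C-E$ has entries $\theta^{u-v}-\theta^{v-u}$, so its rank is at most two.

Apply Construction 1 with $H=a^{D-1}$. This is allowed because $D(H+1)\le a^{2D}\le q$. The matrix
$$S-I_{q^2}\otimes E=(S-I_{q^2}\otimes C)+I_{q^2}\otimes(C-E)$$
has rank at most $4q^2$ by Lemma 1, and it has the stated payoffs. ∎

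### A.3. Proof of Lemma 3

Fix a totally real number field of degree $D$. One exists inside $\mathbb Q(\cos(2\pi/p))$ for any prime $p\equiv1\pmod{2D}$. Fix a basis of its ring of integers $\mathcal O$.

Multiplication by a unit $\zeta$ is represented by an integer matrix $U=V^{-1}\Delta V$. Here $\Delta$ is diagonal and lists the real conjugates $\zeta_1,\dots,\zeta_D$, and the real matrix $V$ does not depend on $\zeta$. If $\zeta\equiv1\pmod{2\mathcal O}$, then $U\equiv I\pmod2$. In that case
$$C=U^\top TU=V^\top\Delta A\Delta V,\qquad A=V^{-\top}TV^{-1},$$
is an odd block.

The matrix $A$ is skew-symmetric. It is nonsingular because $T$ is nonsingular for even $D$. Expanding a nonzero Pfaffian along a row produces a nonzero principal Pfaffian with two fewer indices. By repetition, there is a set $P$ of $\rho$ indices with $A_{PP}$ nonsingular. Taking the Schur complement gives $A=A'+A''$, where $A'$ has rank $\rho$ and $A''$ is supported on $P^c\times P^c$.

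The units congruent to $1$ modulo $2\mathcal O$ have finite index in the unit group. By Dirichlet's unit theorem, their vectors $(\ln|\zeta_i|)_i$ form a full lattice in the hyperplane of vectors with sum zero. Every point of that hyperplane is within a bounded distance of this lattice. So for every $x\ge1$ there is such a unit with
$$|\zeta_i|=O_D(x)\quad(i\in P),\qquad |\zeta_i|=O_D\big(x^{-\rho/(D-\rho)}\big)\quad(i\notin P).$$
It follows that
$$\|C\|_{\max}=O_D(x^2),\qquad \sigma_{\rho+1}(C)\le\|V^\top\Delta A''\Delta V\|=O_D\big(x^{-2\rho/(D-\rho)}\big).$$
Take $x^2$ to be a sufficiently small constant multiple of $H$. ∎

## Appendix B. Proofs of the main results

### B.1. A determinant inequality

A principal submatrix of a decisive game has determinant zero if its order is odd. If its order is $2j$, its Pfaffian is a sum of $(2j-1)!!$ terms equal to $\pm1$. The number of terms is odd, so the determinant, which is the square of the Pfaffian, is at least one.

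**Lemma 4.** *Let $S$ be decisive, let $\delta>0$ satisfy $\varepsilon_r(S)\le\delta$, and put $t=1/(n\delta)$. Then*
$$(1+t)^{n-2}\le4\prod_{k\le r}\big(1+t^2\sigma_k(S)^2\big).$$

*Proof.* Let $n'$ be the even number in $\{n-1,n\}$. Expanding in principal minors gives
$$\det(I+tS)\ge\sum_{k\text{ even}}\binom{n'}kt^k=\frac{(1+t)^{n'}+(1-t)^{n'}}2\ge\frac{(1+t)^{n-1}}2.$$
By skew-symmetry,
$$\det(I+tS)^2=\det(I+t^2S^\top S)=\prod_{k\le n}(1+t^2\sigma_k^2).$$
Pad the factors with $k>r$ by $r$ ones and apply the arithmetic–geometric mean inequality:
$$\prod_{k>r}(1+t^2\sigma_k^2)\le(1+t^2n\delta)^n=(1+t)^n.$$
Combining the three displays proves the lemma. ∎

### B.2. Proof of Proposition 1

Let $B$ be a best rank-$r$ approximation of $M$. The result $S$ of a round robin satisfies $\mathbb E\|S-B\|_F^2=n^2L_r(M)$. So some decisive $S$ has $\varepsilon_r(S)\le\delta$.

Since $\sum_k\sigma_k(S)^2\le n^2$, the product in Lemma 4 is at most $(1+t^2n^2/r)^r$. This gives (3).

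For the last claim, fix $\xi\in(0,1)$ and take $\delta=(1-\xi)/(r\ln r)$. In the stated limit, the logarithm of the left side of (3) is $(1+o(1))\,r\ln r/(1-\xi)$. That of the right side is $(1+o(1))\,r\ln r$. Thus (3) eventually fails, and $L_r(M)>\delta$. ∎

### B.3. Proof of Theorem 1(a)

Put $y=\varphi r$, and label the agents in an order that attains $\varphi(M)$. Let $S$ be the sign matrix of $M$, with off-diagonal zeros replaced by the entries of $T$. Since $(1-|x|)^2\le1-x^2$ on $[-1,1]$,
$$\|S-M\|_F^2\le n^2\lambda(M),\qquad \|S-T\|_F^2\le8\varphi n^2. \tag{4}$$
In particular, $\varepsilon_r(S)\le2L_r(M)$.

**The leading singular values.** For $2\le k\le r$, put $j=\lfloor k/2\rfloor\ge k/3$. By (2) and (4),
$$(k-j)\,\sigma_k(S)^2\le\|S-T^{(j)}\|_F^2\le2n^2/j+16\varphi n^2.$$
Hence $\sigma_k(S)^2\le32n^2(1+y)/k^2$. This also holds for $k=1$, because $\sigma_1(S)\le n$.

**Applying the determinant inequality.** Take any $\delta>0$ with $\delta\ge2L_r(M)$. Put
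$$t=\frac1{n\delta},\qquad z=\frac nr\ln(1+t).$$
From $t\le(1+t)\ln(1+t)$ we get $tn/r\le(1+t)z$. So for $k\le r$,
$$1+t^2\sigma_k(S)^2\le\frac{r^2}{k^2}\left(1+32(1+y)\frac{t^2n^2}{r^2}\right)\le\frac{r^2}{k^2}\cdot32(1+y)(1+t)^2(1+z)^2.$$
Since $r^r/r!\le e^r$, Lemma 4 gives
$$(1+t)^{n-2-2r}\le4e^{2r}\big[32(1+y)(1+z)^2\big]^r.$$
We have $n-2-2r\ge n/2$, because $1\le r\le n/8$. Take logarithms and divide by $r$:
$$z/2\le7+\ln(1+y)+2\ln(1+z).$$
Since $2\ln(1+z)\le z/4+3$, this yields $z\le40+4\ln(1+y)$. Thus $\ln(1+t)\le C_1\Lambda$ for an absolute constant $C_1$.

This bound prevents $\delta$ from tending to zero, so $L_r(M)>0$. Taking $\delta=2L_r(M)$ gives
$$\ln\left(1+\frac1{nL_r(M)}\right)=\ln(1+2t)\le2C_1\Lambda,$$
which is (a). ∎

### B.4. Proof of Theorem 1(b) and (c)

Write $\psi(x)=\ln(1+1/x)$, a decreasing function. All implied constants in this subsection are absolute.

We will find a game $B$ of rank at most $r$ and intransitivity at most $\varphi$, and a number $x>0$, such that
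$$n\lambda(B)\le x,\qquad \psi(x)=\Omega(\Lambda).$$
Rounding $B$ to its signs as in (4) does not increase intransitivity, and gives a decisive $S$ with $\varepsilon_r(S)\le\lambda(B)$. This proves (b). For (c), we will also find a decisive $S'$ with $\varphi(S')\le\varphi$ and $\|S'-B\|^2\le x$.

**Rounding in operator norm.** Latała (2005) proved that a matrix $X$ with independent centered entries satisfies
$$\mathbb E\|X\|=O\left(\max_i\Big(\sum_j\mathbb EX_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\mathbb EX_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}\mathbb EX_{ij}^4\Big)^{1/4}\right).$$
We use two consequences.

(R1) On at most $s$ agents there is a decisive game of norm $O(\sqrt s)$. To see this, apply the bound to a strictly upper triangular matrix of random signs.

(R2) Let $0<\eta\le1$. A block with at most $s$ rows and $s$ columns, and with constant value $\pm(1-\eta)$, is within $O(\sqrt s\,\eta^{1/4})$ of a sign matrix in operator norm. Indeed, the errors of unbiased rounding have variance at most $2\eta$ and fourth moment at most $8\eta$.

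**Small intransitivity.** Suppose $y=\varphi r\le12500$. Take $B=T^{(r)}$. By (2), we may take $x$ to be a large constant times $n/r$. Then $\psi(x)=\Omega(r/n)=\Omega(\Lambda)$.

For (c), fill each tier using (R1). The resulting game $S'$ has $\|S'-B\|^2=O(n/r)$. Its intransitivity is at most $1/(2r)\le\varphi$.

**Parameters for large intransitivity.** Suppose now that $y>12500$. By Bertrand's postulate there is a prime $q$ with
$$\tfrac12\sqrt{y/5}<q\le\sqrt{y/5}.$$
Then $q>25$ and $\ln q=\Omega(\ln(2+y))$. Put
$$g=\left\lfloor\frac r{5q^2}\right\rfloor,\qquad h=\left\lceil\frac n{gq^2}\right\rceil,\qquad D_0=\lfloor\log_5\sqrt q\rfloor\ge1.$$
Since $r/(5q^2)\ge1/\varphi\ge1$, we have $g\ge r/(10q^2)\ge1/(2\varphi)$ and $h\le11n/r$. Choose $D$ and $a$ as follows.

- If $h>D_0$, take $D=D_0$ and $a=5$.
- If $h\le D_0$, take $D=h$, and let $a$ be the largest odd integer with $a^{2D}\le q$. Then $a\ge5$. Also $a^{4D}\ge(a+2)^{2D}>q$, so $\ln a\ge(\ln q)/(4h)$.

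Lemma 2 applies in both cases. Put $s=\lceil h/D\rceil$.

**The game.** Divide the $n$ agents evenly into $g$ ordered groups. Divide each group evenly among the $q^2$ lines, and the agents of each line evenly among the $D$ levels. Within a group, at most $s$ agents receive the same label $(\ell,u)$.

Define $B$ so that a higher group always beats a lower one. Within a group, use the payoff between labels from Lemma 2, which is zero for equal labels. Repeating or omitting labels does not increase rank, so
$$\operatorname{rank}B\le g+4gq^2\le r.$$
Fewer than $n^2/(2g)$ pairs lie within groups. Hence $B$, and every game that agrees with it between groups, has intransitivity at most $\varphi$.

For each agent $i$,
$$\sum_{j\ne i}(1-B_{ij}^2)\le(s-1)+4s\sum_{k\ge1}\eta_k\le(s-1)+\frac{60s}a. \tag{5}$$

To obtain $S'$, fill each set of equally labeled agents in a group using (R1). Round each block between two levels of the same line in a group using (R2), and round the opposite block by skew-symmetry. All other off-diagonal entries of $B$ are already $\pm1$.

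For a fixed value of $u-v$, the error blocks occupy disjoint rows and disjoint columns. The norm of their sum is therefore the largest of their norms. Summing over $u-v$ and using the geometric bound on $\eta_k$ gives
$$\|S'-B\|=O(\sqrt s)\Big(\mathbf 1_{s>1}+\sum_{k\ge1}\eta_k^{1/4}\Big)=O(\sqrt s)\big(\mathbf 1_{s>1}+a^{-1/4}\big). \tag{6}$$

**Conclusion.** Let $C_2\ge1$ be a sufficiently large absolute constant.

If $h>D_0$, then $s\le2h/D_0$. By (5) and (6), we may take $x=C_2h/D_0\ge1$. Then
$$\psi(x)\ge\frac1{2x}=\Omega\left(\frac{\ln q}h\right).$$

If $h\le D_0$, then $s=1$, and we may take $x=C_2/\sqrt a$. By concavity of the logarithm,
$$\psi(x)\ge\frac{\ln(1+\sqrt a)}{C_2}=\Omega\left(\frac{\ln q}h\right).$$

In both cases $\psi(x)=\Omega(\Lambda)$, which proves (b) and (c). The last statement of the theorem follows because $e^{c\Lambda}-1=\Theta(\Lambda)$ for fixed $c>0$ and $\Lambda\le1$. ∎

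### B.5. Proof of Theorem 2

**Lower bounds.** Restrict $S$ to $n'$ agents, where $n'\in\{n-1,n\}$ is even. The restricted determinant is at least one, and restriction does not increase the Frobenius distance to rank $r$. Apply the arithmetic–geometric mean inequality separately to the first $r$ squared singular values and to the others:
$$1\le\left(\frac{n^2}r\right)^r\left(\frac{n^2\varepsilon_r(S)}{n'-r}\right)^{n'-r}.$$
Thus $\varepsilon_r(S)\ge n^{-1/(1-\beta)-o(1)}$. The other lower bounds follow from $\sigma_{r+1}^2\ge n\varepsilon_r$ and $\tau_r^2\ge\varepsilon_r$.

**Upper bounds.** Fix even integers $2\le\rho<D$ with $(\rho+2)/D<\beta$, and put $\gamma=\rho/(2(D-\rho))$. Let $q$ be the least prime with $Dq^2\ge n$. By the prime number theorem, $Dq^2=(1+o(1))n$.

Take the block of Lemma 3 with $H=q/D-1$. Apply Construction 1 and keep any $n$ agents. By Lemmas 1 and 3, the resulting decisive game can be written as $S=B+E$, with
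$$\operatorname{rank}B\le(\rho+2)q^2\le r-\Omega(n),\qquad \|E\|=O(n^{-\gamma})$$
for large $n$. Here the constants depend on $D$, $\rho$ and $\beta$. Hence
$$\sigma_{r+1}(S)=O(n^{-\gamma}),\qquad \sqrt{\varepsilon_r(S)}=O(n^{-\gamma-1/2}).$$

For the entrywise error we use the Johnson–Lindenstrauss lemma, as in Alon et al. (2013). Given $2n$ vectors and $0<\xi<1$, there is a linear map into dimension $O(\xi^{-2}\ln n)$ that changes each inner product by at most $\xi$ times the product of the two norms.

Apply it to the vectors $e_i$ and $Ee_j$, with $\xi=n^{-1/2}\ln n$. This gives a matrix $E'$ of rank $O(n/\ln n)$ with $\|E-E'\|_{\max}\le\xi\|E\|$. For large $n$ the matrix $B+E'$ has rank at most $r$, so
$$\tau_r(S)=O(n^{-\gamma-1/2}\ln n).$$

Finally, $\rho/D$ can be chosen arbitrarily close to $\beta$. Then $\gamma$ approaches $\beta/(2(1-\beta))$, and $\gamma+1/2$ approaches $1/(2(1-\beta))$. ∎
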